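# The Tightest Barankin and Square-Root Weiss–Weinstein Bounds in Oracle Compressed Sensing - a Large-System Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boyer, Couillet, Fleury and Larzabal obtained the large-system limit of the Bayesian Cramér-Rao bound (BCRB) for $K$ generalized normal amplitudes on a known support. We ask how much is gained by passing to the tightest Bayesian Barankin bound, or to the tightest Weiss–Weinstein bound with exponent $1/2$, with no limit on the number or size of the test points. We assume (i) i.i.d. amplitudes with shape parameter $0<\beta<2$, (ii) white Gaussian noise, and (iii) a well-conditioned, delocalized dictionary, such as an i.i.d. sub-Gaussian one with aspect ratio larger than one. We show that each bound is asymptotically enclosed by the values at the extreme solutions of a scalar fixed-point equation. The solution is unique, and gives the exact limit, for the Barankin bound when $\beta\le1$ and for the Weiss–Weinstein bound when $\beta=1$. The limit is the BCRB formula with a larger effective prior variance. For all $0<\beta<2$ and every fixed noise level, both bounds exceed the BCRB by an amount of order $K$, and both miss the minimum mean-square error by an amount of order $K$. For Laplacian amplitudes, both recover the 3 dB that the BCRB loses at low SNR.

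## I. INTRODUCTION

Sparse estimators are commonly judged against an oracle that knows the support of the signal. When the $K$ non-zero amplitudes are not Gaussian, the minimum mean-square error (MMSE) of this oracle has no closed form, and lower bounds take its place. Boyer, Couillet, Fleury and Larzabal [1] computed the limit of the BCRB when $K$ and the number $M$ of measurements grow proportionally. Their formula depends on the prior only through its Fisher information. For a generalized normal prior of shape $\beta$, it is void when $\beta\le1/2$. For the Laplacian prior, it lies 3 dB below the prior variance at low signal-to-noise ratio (SNR).

As recalled in [1], the covariance inequality [2] offers stronger bounds. The Bobrovsky–Zakai [3], Reuven–Messer [4], Bayesian Bhattacharyya and Bayesian Abel [5] bounds use shifts of the joint density, or derivatives of these shifts. We call their supremum the Bayesian Barankin bound. The Weiss–Weinstein bound uses fractional powers, most often square roots. All these bounds are Hilbert space projections [6]. Their tightest versions require the inversion of a kernel on $\mathbb R^K$, and we know of no large-system limit for them. The closest work is [9], on the deterministic Barankin bound for sparse vectors in fixed dimension.

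The MMSE itself is known asymptotically for Gaussian dictionaries [10], [11], and for rotationally invariant ones under a high-temperature condition [12]. These results do not say how much of it the classical bounds can certify.

Here we treat that question for $0<\beta<2$ and well-conditioned, delocalized dictionaries. The supremum over test points is taken *before* the limit in $K$.

- Proposition 3.4 encloses the tightest Barankin and square-root Weiss–Weinstein bounds by means of a scalar equation.
- Proposition 3.6 gives the exact limit of the first bound for $\beta\le1$ and of the second for $\beta=1$. For i.i.d. dictionaries with $\lim M/K>3$, it gives the limit of the second for all $\beta<2$.
- Propositions 4.1 and 4.2 place both bounds strictly between the BCRB and the MMSE.

The proof uses Barankin's duality between test functions and unbiased estimators [7], [8]. We build both objects by a recursion modeled on orthogonal and vector approximate message passing [13], [14]. The new step is to run this recursion on formal polynomials with the Fock inner product [19]. It then satisfies the continuum of unbiasedness constraints exactly, at every $K$. The norms are computed by a tree expansion in the spirit of [15]–[17], with the operator bound of [18].

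Section II sets out the model, and Section III derives the asymptotic bounds. Section IV compares them with the BCRB and the MMSE. Section V specializes to Laplacian amplitudes.

## II. THE ORACLE ESTIMATION FRAMEWORK

Let $\mathbf H$ be the known $M\times K$ matrix formed by the dictionary columns on the support. The measurements are

$$y=\mathbf H\theta+n,\qquad n\sim\mathcal N(0,\sigma^2I_M),\tag{1}$$

with $n$ independent of $\theta$. Put $G=\mathbf H^T\mathbf H/\sigma^2$. We make three assumptions.

- $A_1$. The amplitudes are i.i.d. with density $p(x)\propto e^{-|x|^\beta}$, where $0<\beta<2$. The scale is absorbed in $\sigma$. Their variance is $\sigma_\theta^2$ and their Fisher information is $J$, which is infinite for $\beta\le1/2$.
- $A_2$. The eigenvalues of $G$ lie in a fixed interval $[1/\Lambda,\Lambda]$.
- $A_3$. There is a probability measure $\mu$, with moments $\mu_k$, such that $\sum_{i,j}(G^k-\mu_kI)_{ij}^4=o(K)$ for every $k\ge1$.

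By the *i.i.d. model* we mean that of [1]: the entries of $\sqrt M\,\mathbf H$ are i.i.d., centered, of unit variance and sub-Gaussian, and $M/K\to\rho>1$. There $A_2$ and $A_3$ hold almost surely for large $K$, by the eigenvalue and resolvent estimates of [20] and Cauchy's formula.

Let $\mathcal A$ consist of the matrices $A=\varphi(G)$, with $\varphi$ continuous and independent of $K$. Put $\tau(A)=\int\varphi\,d\mu$, and call $A$ *centered* if $\tau(A)=0$. Since $\sum_{i,j}A_{ij}^4\le K\|A\|^4$, polynomial approximation gives

$$\sum_{i,j}W_{ij}^4=o(K)\quad\text{for every centered }W\in\mathcal A.\tag{2}$$

In particular, $K^{-1}\mathrm{Tr}A\to\tau(A)$. For $v>0$ define

$$R_v=(G+v^{-1}I)^{-1},\qquad \mathcal C(v)=\tau(R_v),\qquad \frac1{S(v)}=\frac1{\mathcal C(v)}-\frac1v.\tag{3}$$

The function $\mathcal C$ is strictly increasing, with $\mathcal C(0)=0$, and $S(v)/v$ is strictly decreasing. With $Q=G(I+vG)^{-1}$ we have $S(v)=1/\tau(Q)-v$. Hence $S(0)=1/\tau(G)$ and $S'(v)=\tau(Q^2)/\tau(Q)^2-1\ge0$.

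The limit of the BCRB per amplitude is $\mathcal C(1/J)$. In the i.i.d. model, $\mathcal C(v)$ is the function $r(v/\sigma^2)$ of [1], that is, the positive root $c$ of

$$c^2+\big(\rho\sigma^2+(\rho-1)v\big)c-\rho\sigma^2v=0.\tag{4}$$

Equivalently, $S(v)=\sigma^2+\mathcal C(v)/\rho$.

## III. ASYMPTOTICS OF THE TIGHTEST BOUNDS

### A. The bounds and their scalar form

*1) Two families of test functions:* A test function is a square-integrable $\psi(y,\theta)$ with $\mathbb E[\psi\mid y]=0$. Let $P$ be the orthogonal projector on a closed space of test functions. It annihilates every estimator, so

$$\mathrm{MMSE}\ \ge\ \mathcal B\stackrel{\text{def.}}{=}\sum_{j=1}^K\mathbb E(P\theta_j)^2.$$

For finitely many test functions, this is the trace of the usual matrix bound. We take the closed span, over all test points $h\in\mathbb R^K$, of one of the families

$$\text{(B)}\ \ \frac{p(y,\theta-h)}{p(y,\theta)}-1,\qquad\quad \text{(W)}\ \ \sqrt{\frac{p(y,\theta-2h)}{p(y,\theta)}}-\sqrt{\frac{p(y,\theta+2h)}{p(y,\theta)}}.$$

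Thus $\mathcal B$ is the supremum over all finite sets of test points. Family (B) gives the Bayesian Barankin bound. Its closed span also contains all derivatives in $h$ that exist in mean square. Family (W) gives the tightest Weiss–Weinstein bound with exponent $1/2$.

The two cases have a common form. Put $z=-\mathbf H^Tn/\sigma^2\sim\mathcal N(0,G)$ and $\Gamma(t)=\int\sqrt{p(x)p(x-2t)}\,dx$. Define

$$\lambda_t(x)=\frac{p(x-t)}{p(x)}\ \text{ in case (B)},\qquad \lambda_t(x)=\frac1{\Gamma(t)}\sqrt{\frac{p(x-2t)}{p(x)}}\ \text{ in case (W)},$$

$$L_h=e^{h^Tz-h^TGh/2}\prod_{j=1}^K\lambda_{h_j}(\theta_j).$$

In both cases $\lambda_t\in L^2(p)$, $\lambda_0=1$, and $\lambda_tp$ is a probability density symmetric about $t$. Hence $\mathbb EL_h=1$ and $\mathbb E[\theta L_h]=h$.

Family (B) consists of the $L_h-1$, and family (W) of positive multiples of the $L_h-L_{-h}$. The symmetry $(\theta,z)\mapsto(-\theta,-z)$ exchanges $L_h$ and $L_{-h}$, and $\theta_j$ is odd. In both cases, therefore, $P\theta_j$ is the projection of $\theta_j$ on the closed span of the $L_h$. For random vectors $\Psi$ and $\psi$, it follows that

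$$\mathcal B\le\mathbb E\|\Psi\|^2\quad\text{if }\ \mathbb E[\Psi L_h]=h\ \text{ for all }h,\tag{5}$$

$$\mathcal B\ge2\,\mathbb E[\theta^T\psi]-\mathbb E\|\psi\|^2\quad\text{if every }\psi_j\in\mathrm{span}\{L_h\}.\tag{6}$$

Both inequalities are sharp.

*2) The scalar problem:* Let $b(s)$ be the value of $\mathcal B$ for $K=1$ and $G=1/s$. For $a\in L^2(p)$ write $\hat a(h)=\mathbb E[a\lambda_h]$. These functions form a Hilbert space $\mathcal H$, with $\|f\|_{\mathcal H}=\min\{\|a\|:\hat a=f\}$ and $\langle f,1\rangle_{\mathcal H}=f(0)$. For a series $F(h,w)=\sum_kf_k(h)w^k$, put

$$\|F\|_s^2=\sum_{k\ge0}k!\,s^k\|f_k\|_{\mathcal H}^2.$$

Expand $\Psi=\sum_ka_k(\theta)s^{k/2}\mathrm{He}_k(\sqrt s\,z)$ in Hermite polynomials. Then $\mathbb E[\Psi L_h]=\sum_k\hat a_k(h)h^k$. By (5), $b(s)$ is the minimum of $\|F\|_s^2$ subject to $F(h,h)=h$.

Call $F$ *admissible* if $F(h,h)=h$ and $f_1(0)=0$. Note that $f_0(0)=0$ as well. Let $V(s)$ be the minimum of $\|F\|_s^2$ over admissible $F$. Splitting off the orthogonal term $f_1(0)w$ gives $b(s)=\min_c\{c^2s+(1-c)^2V(s)\}$, that is,

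$$\frac1{b(s)}=\frac1s+\frac1{V(s)}.\tag{7}$$

Thus $V(s)$ acts as an effective prior variance. It is nondecreasing, and the choice $F=h$ shows that $V\le\sigma_\theta^2$.

For the dual formula, let $m$ range over finitely supported real weights with $\sum_tm(t)=0$ and $\sum_tt\,m(t)=1$. By (6), $1/b(s)=\inf_m\mathbb E(\sum_tm(t)L_t)^2$. Hence

$$\frac1{V(s)}=\inf_mI_m(s),\qquad I_m(s)=\sum_{t,t'}m(t)m(t')\,\mathbb E[\lambda_t\lambda_{t'}]\,e^{tt'/s}-\frac1s.\tag{8}$$

So $V$ is positive and lower semicontinuous. We denote its right limit by $V(s+)$.

*Lemma 3.1:* Assume $A_1$. For all $s,\eta>0$, there is an admissible $F$, polynomial in $w$ with coefficients in the algebra $\mathcal E=\mathbb R+C_c^\infty\subset\mathcal H$, such that $\|F\|_s^2\le V(s+)+\eta$.

**Proof** Let $H^\alpha$ be the Sobolev space of order $\alpha=1+\beta<3$. The Fourier transforms of $p$ and $\sqrt p$ are multiples of symmetric stable densities. They are positive and comparable to $(1+|\cdot|)^{-\alpha}$ [21]. Convolution with either function is therefore an isomorphism from $L^2(\mathbb R)$ onto $H^\alpha$. We also use that functions in the Hölder space $C^\gamma$, $\gamma>\alpha$, are bounded multipliers of $H^\alpha$ [22].

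We first claim that $H^\alpha$ embeds continuously and densely in $\mathcal H$, and that

$$\|\chi f\|_{H^\alpha}\le e^{o(l^2)}\|\chi\|_{C^3}\|f\|_{\mathcal H}\quad\text{if }\ \mathrm{supp}\,\chi\subset[l-1,l+1].\tag{9}$$

Here $l\in\mathbb Z$, and the term $o(l^2)$ does not depend on $f$ or $\chi$.

In case (B), $\hat a=a*p$. The embedding follows because $L^2(\mathbb R)$ embeds densely in $L^2(p)$. For (9), split $a$ at $|x-l|=2$. The inner part has $L^2(\mathbb R)$ norm at most $e^{C(1+|l|^\beta)}\|a\|$. The outer part contributes a function whose $C^3$ norm on $[l-1,l+1]$ obeys the same bound. This follows from Cauchy–Schwarz and $|x|^\beta\le\frac32|x-h|^\beta+C|h|^\beta$.

In case (W), $\Gamma(h)\hat a(h)=(a\sqrt p*\sqrt p)(2h)$. So $a\mapsto\hat a$ is injective, and $\mathcal H=\{f:\Gamma f\in H^\alpha\}$ with equivalent norms. The decay of its Fourier transform shows that $\Gamma\in C^\gamma$ for some $\gamma\in(\alpha,3)$. This gives the continuous embedding. Since $\Gamma(h)\ge e^{-C(1+|h|^\beta)}$, the quotient rule gives $\|\chi/\Gamma\|_{C^\gamma}\le e^{o(l^2)}\|\chi\|_{C^3}$, hence (9). Finally, $C_c^\infty/\Gamma$ lies in $H^\alpha$ and is dense in $\mathcal H$. This proves the claim.

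Now fix $s'>s$ and an admissible $F$ with $\|F\|_{s'}^2=V(s')$. By density, there is a polynomial $F_\epsilon$ in $w$, with coefficients in $C_c^\infty$, such that $\Delta=F_\epsilon-(F-w)$ satisfies $\|\Delta\|_{s'}\le\epsilon$. Put
$$d(h)=F_\epsilon(h,h)=\Delta(h,h),$$
which lies in $C_c^\infty$. Let $\chi_l=\chi_0(\cdot-l)$ be a smooth partition of unity with supports as in (9). Apply (9) to each coefficient of $\Delta$, with $\chi=\chi_lh^k$. Cauchy–Schwarz gives

$$\|\chi_ld\|_{H^\alpha}\le\epsilon\,e^{o(l^2)}\Big(\sum_k\frac{(1+k)^6(|l|+1)^{2k}}{k!\,s'^k}\Big)^{1/2}\le\epsilon\,e^{l^2/(2s')+o(l^2)}.$$

The finite sum $N(h,w)=\sum_l\chi_l(h)d(h)e^{l(w-h)/s}$ satisfies $N(h,h)=d(h)$. We have $\|e^{lw/s}\|_s=e^{l^2/(2s)}$. On the support of $\chi_l$, multiplication by $e^{-lh/s}$ has norm at most $e^{-l^2/s+o(l^2)}$. Therefore

$$\|N\|_s\le\epsilon\sum_le^{-l^2(1/s-1/s')/2+o(l^2)}=O(\epsilon).$$

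Replace each exponential in $N$ by a Taylor polynomial in $w-h$ of high order. This preserves $N(h,h)$. It changes $N$ arbitrarily little, since $\|\chi_ld\,(w-h)^k\|_s\le C^{k+1}\sqrt{k!}$.

Then $\tilde F=w+F_\epsilon-N$ is a polynomial with coefficients in $\mathcal E$. It satisfies $\tilde F(h,h)=h$ and $\|\tilde F-F\|_s=O(\epsilon)$, so $c=\tilde f_1(0)=O(\epsilon)$. The polynomial $(\tilde F-cw)/(1-c)$ is admissible, with squared norm at most $V(s')+O(\epsilon)$. Take $s'$ close to $s$, and then $\epsilon$ small. ∎

### B. A polynomial calculus for large dictionaries

*1) Trees:* Our trees have leaves labeled $0,\dots,n$, with $n\ge1$, and inner vertices of degree at least three. Each edge $e$ carries a matrix $A_e\in\mathcal A$, which must be centered if $e$ joins two inner vertices. Give each vertex an index in $\{1,\dots,K\}$, multiply the corresponding matrix entries, and sum over the indices of the inner vertices. This defines a tensor $T(i_0,\dots,i_n)$, which we measure in the Euclidean norm.

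*Lemma 3.2:* Assume $A_2$ and $A_3$.

(a) We have $\|T\|^2\le K\prod_e\|A_e\|^2$. If the path between leaves $a$ and $b$ contains a centered edge, the restriction of $T$ to $\{i_a=i_b\}$ has squared norm $o(K)$.

(b) For two trees with the same leaves, $K^{-1}\langle T,T'\rangle$ tends to $\prod_e\tau(A_eA'_e)$ if they are isomorphic as leaf-labeled trees, and to $0$ otherwise.

**Proof** (a) View any leaf as an input. The tree is then a composition of its edge matrices and of the isometries $e_i\mapsto e_i\otimes\cdots\otimes e_i$. Its operator norm is at most $\prod_e\|A_e\|$, which gives the first bound.

Let $A_0,\dots,A_r$ be the matrices on the path from $a$ to $b$. At each inner vertex of the path, the remaining branches form a bounded operator acting on the index of that vertex. The restricted tensor is thus the image, under a bounded operator, of the tensor
$$A_0(i,k_1)A_1(k_1,k_2)\cdots A_r(k_r,i).$$
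The latter has squared norm $\mathrm{Tr}\prod_q(A_q\circ A_q)$, where $\circ$ is the entrywise product. Each factor has operator norm at most $\|A_q\|^2$. By (2), one of them has Frobenius norm $o(\sqrt K)$. So the trace is $o(K)$.

(b) We use induction on $n$. For $n=1$ the quantity is $K^{-1}\mathrm{Tr}(AA')$. For $n\ge2$, choose leaves $a,b$ attached to the same vertex of $T$, and move their matrices onto the corresponding edges of $T'$. Then $T$ is supported on $\{i_a=i_b\}$. If $a$ and $b$ have different neighbors in $T'$, the trees are not isomorphic, and (a) gives the limit $0$.

Otherwise, merge $a$ and $b$ into one leaf. Its edge carries $I$ in $T$, and in $T'$ it carries

$$(A_aA_a')\circ(A_bA_b')=\tau(A_aA_a')\,\tau(A_bA_b')\,I+E,$$

where $\|E\|_F=o(\sqrt K)$ by (2). By the operator bound, $E$ contributes $o(K)$. Take out the scalar factor, suppress any vertex of degree two, and apply the induction hypothesis.

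If a vertex is suppressed in both trees or in neither, the reduced trees are isomorphic exactly when the original ones are, and the formula follows. If it is suppressed in only one, the original trees are not isomorphic. The new leaf edge then carries a centered matrix in one tree and $I$ in the other, so the limit is $0$. ∎

*2) Formal polynomials:* Fix a finite-dimensional space $\mathfrak h\subset L^2(p)$ of functions with mean zero. For each coordinate $j$, introduce commuting variables $g_j$ and $\xi_j(a)$, the latter linear in $a\in\mathfrak h$. Set

$$\langle g_i,g_j\rangle=\delta_{ij},\qquad\langle\xi_i(a),\xi_j(a')\rangle=\delta_{ij}\,\mathbb E[aa'],\qquad\langle g_i,\xi_j(a)\rangle=0.$$

We give polynomials the Fock inner product. Products of different numbers of linear forms are orthogonal. For equal numbers, their inner product is the permanent of the matrix of inner products of the factors. We write $z=G^{1/2}g$, and $\xi_j(c+a)=c+\xi_j(a)$ for a constant $c$.

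A *realization* $\iota$ turns polynomials into random variables. It is specified by a linear map, independent of $K$, from polynomials in the $\xi(a)$ to $L^2(p)$. This map must send $1$ to $1$, $\xi(a)$ to $a$, and every monomial of positive degree to a function with mean zero. To realize a monomial in all the variables, we apply this map at each coordinate $j$ and evaluate at $\theta_j$. We replace $g_j^k$ by $\mathrm{He}_k(g_j)$, where $g=G^{-1/2}z$ is now the normalized noise, and we multiply the results.

The map $\iota$ is an isometry on polynomials of degree at most one in each $\xi_j$. On polynomials of total degree at most $D$ in $\xi$, its norm is bounded independently of $K$. Indeed, it respects the orthogonal decomposition by the set of coordinates whose amplitudes occur. On each part, it is an isometry tensored with at most $D$ copies of a fixed finite-dimensional map.

We define two classes of vectors of $K$ polynomials recursively, with products taken entrywise.

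- A *source* is a linear combination of $g$, of vectors $\xi(a)Y_1\cdots Y_k$ with $a\in\mathfrak h$ and $k\ge0$, and of vectors $Y_1\cdots Y_k$ with $k\ge2$. Here the $Y_i$ are fields.
- A *field* is a linear combination of $g$ and of vectors $WX$, with $W$ centered and $X$ a source.

In particular, $Ag$ is a field for every $A\in\mathcal A$. Constructions have finitely many steps and do not depend on $K$. Linear combinations are finite, except for the series obtained by expanding a factor $e^{tz}$. For vectors, we write
$$\langle X,X'\rangle=\lim_KK^{-1}\sum_j\langle X_j,X'_j\rangle,\qquad |X|^2=\langle X,X\rangle.$$

*Lemma 3.3:* Under $A_2$ and $A_3$, the limits below exist and satisfy the following rules.

(i) For sources $X,X'$ and $A,A'\in\mathcal A$, we have $\langle AX,A'X'\rangle=\tau(AA')\langle X,X'\rangle$.

(ii) For $a,a'\in\mathbb R+\mathfrak h$ and fields $Y_i,Y'_i$,
$$\langle\xi(a)Y_1\cdots Y_k,\ \xi(a')Y_1'\cdots Y_l'\rangle=\delta_{kl}\,\mathbb E[aa']\ \mathrm{per}\big(\langle Y_i,Y'_j\rangle\big).$$

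(iii) If $U$ is a finite sum of vectors $AX$, then $K^{-1}\mathbb E\|\iota(U)\|^2\to|U|^2$ for every realization.

**Proof** Suppose first that all sums are finite. Each $AX$ expands into vectors with entries

$$\sum_{i_1,\dots,i_n}T(j,i_1,\dots,i_n)\,\zeta^1_{i_1}\cdots\zeta^n_{i_n},$$

where $T$ is a tree tensor and each $\zeta^r$ is $g$ or $\xi(a)$ with $a\in\mathfrak h$. Products create the inner vertices. By the definition of a field, the edges between inner vertices are centered.

The inner product of two such vectors is a sum over bijections of the leaves $1,\dots,n$. By Lemma 3.2(b), only tree isomorphisms survive. The edge at leaf $0$ contributes $\tau(AA')$, which proves (i).

An isomorphism between two products consists of a matching of their factors and an isomorphism for each matched pair. This gives a permanent. By (i) and comparison of degrees, a field is orthogonal to every product of two or more factors, and to $\xi(a)$ for $a\in\mathfrak h$. This proves (ii).

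A product has at most one factor $\xi(a)$, so any two $\xi$-leaves are separated by a centered edge. By Lemma 3.2(a), the part of $U$ of degree at least two in some $\xi_j$ has total squared norm $o(K)$. The map $\iota$ is bounded on this part and isometric on the rest. This proves (iii).

Finally, allow factors $e^{tz}$. Replace every coefficient and matrix in the construction by its norm, and every variable by its norm times a scalar $u$. The result is an entire function of $u$ of exponential type. By Lemma 3.2(a), the terms of degree $d\ge1$ therefore have total norm at most $\sqrt{K\,d!}\;C^d/d!$. After division by $\sqrt K$, this is summable uniformly in $K$. The three rules follow by truncation. ∎

### C. Asymptotic analysis

*1) The fixed-point equation:* Let $v^-$ be the smallest solution of

$$v=V(S(v)),\tag{10}$$

and let $v^+$ be the largest solution of $v=V(S(v)+)$. Both right-hand sides are nondecreasing maps into $[0,\sigma_\theta^2]$. By Tarski's theorem these solutions exist, and

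$$v\ge V(S(v))\ \Rightarrow\ v\ge v^-,\qquad\quad v\le V(S(v)+)\ \Rightarrow\ v\le v^+.\tag{11}$$

*Proposition 3.4:* Under $A_1$–$A_3$, for either family,

$$\mathcal C(v^-)\le\liminf_{K}\frac{\mathcal B}K\le\limsup_{K}\frac{\mathcal B}K\le\mathcal C(v^+).$$

Moreover, for each $\eta>0$ there is a $D$ such that $O(K^D)$ test points, each with at most $D$ non-zero entries, give a bound of at least $K(\mathcal C(v^-)-\eta)$ for large $K$.

**Proof** *Upper bound.* We use only functions $a$ with $\hat a\in\mathcal E$. Call a vector of polynomials *unbiased* if the substitution $\xi_j(a)=\hat a(h_j)$, $z=Gh$ turns it into $h$, for every $h\in\mathbb R^K$.

Since $\mathcal E$ is an algebra, we can choose the realization to send $\xi(a_1)\cdots\xi(a_n)$ to a function $a$ with $\hat a=\hat a_1\cdots\hat a_n$. For $a_i\in\mathfrak h$, this function has mean $\hat a(0)=0$, as required. Under the change of measure $L_h$, the amplitudes and the entries of $g$ remain independent, and $\mathrm{He}_k(g_j)$ has mean $(G^{1/2}h)_j^k$. Hence $\iota(U)$ satisfies the constraint in (5) exactly whenever $U$ is unbiased.

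Let $\mathcal U$ be the set of values $|X|^2$, where $X$ is an unbiased source orthogonal to $g$. Suppose that $Y$ is an unbiased field with $|Y|^2=s$. Take $F=\sum_k\hat a_kw^k$ from Lemma 3.1, with each $a_k$ of minimal norm, and set

$$X'=\sum_k\xi(a_k)Y^k.$$

This is a source orthogonal to $g$, because $\mathbb Ea_0=\mathbb Ea_1=0$. It is unbiased, because $F(h,h)=h$. By Lemma 3.3(ii), $|X'|^2=\|F\|_s^2$. Consequently,

$$\inf\mathcal U\le V(s+).\tag{12}$$

The field $Y=G^{-1}z$ is unbiased, so $\mathcal U$ is not empty.

Now let $X$ attain $v\in\mathcal U$. If $v=0$, then (5) gives $\mathcal B/K\to0$ and there is nothing to prove. Otherwise put $c=\mathcal C(v)$ and

$$U=R_v\Big(z+\frac Xv\Big),\qquad Y=\frac{U-(c/v)X}{1-c/v}.$$

Both vectors are unbiased, and $Y$ is a field because $R_v-cI$ is centered. Lemma 3.3(i) gives

$$|U|^2=\tau\big(R_v^2(G+v^{-1}I)\big)=c,\qquad\langle U,X\rangle=c,\qquad|Y|^2=\frac c{1-c/v}=S(v).$$

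By (5) and Lemma 3.3(iii), $\limsup\mathcal B/K\le\mathcal C(v)$. By (12), $v_0=\inf\mathcal U$ satisfies $v_0\le V(S(v)+)$. Letting $v\downarrow v_0$ in $\mathcal U$ gives $v_0\le V(S(v_0)+)$. So $v_0\le v^+$ by (11), which proves the upper bound.

*Lower bound.* Now let $\mathfrak h$ be spanned by finitely many functions $\lambda_t-1$, $t\ne0$. They are linearly independent, since $C_c^\infty\subset\mathcal H$. We choose the realization that sends $\xi(\lambda_{t_1})\cdots\xi(\lambda_{t_n})$ to $\lambda_{t_1+\dots+t_n}$. It meets the mean-zero requirement because every $\lambda_t$ has mean one. Put $\ell_j(t)=\xi_j(\lambda_t)e^{tz_j}$. Since $\iota(e^{h^Tz})=e^{h^Tz-h^TGh/2}$,

$$\iota\Big(\prod_r\ell_{j_r}(t_r)\Big)=L_h,\qquad h=\sum_rt_re_{j_r}.\tag{13}$$

So every polynomial $\Pi$ in the $\ell_j(t)$ is realized in $\mathrm{span}\{L_h\}$. Write $\varepsilon(\Pi)=\mathbb E\,\iota(\Pi)$ and $d(\Pi)=\mathbb E[\theta\,\iota(\Pi)]$. On the monomial in (13), these equal $1$ and $h$. Hence $\varepsilon$ is multiplicative, and

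$$d(\Pi\Pi')=\varepsilon(\Pi)d(\Pi')+\varepsilon(\Pi')d(\Pi).\tag{14}$$

Let $\mathcal L$ be the set of $v\in(0,\sigma_\theta^2]$ for which there is a vector $\Phi$ of such polynomials with the following properties:

- $\varepsilon(\Phi_j)=0$ and $d(\Phi_j)=e_j$ for every $j$;
- $\Phi=z+X$, where $X$ is a source orthogonal to $g$ and $|X|^2=1/v$.

For $v\in\mathcal L$, take $\psi=R_v\,\iota(\Phi)$ in (6). Lemma 3.3 gives

$$\liminf_K\frac{\mathcal B}K\ge2\tau(R_v)-\tau\big(R_v^2(G+v^{-1}I)\big)=\mathcal C(v).\tag{15}$$

To improve $v$, let $W=R_v/\mathcal C(v)-I$, which is centered, and put $Z=W\Phi$. Then $Z$ is a field with $\varepsilon(Z_j)=0$. Since $\tau(W^2)=\tau((I+W)^2)-1$,

$$|z+Z|^2=\tau\big((I+W)^2G\big)+\frac{\tau(W^2)}v=\frac1{\mathcal C(v)}-\frac1v=\frac1{S(v)}.$$

To start the recursion we take $v=0$ and $Z=0$, for which also $|z+Z|^2=1/S(v)$. For weights $m$ as in (8) and $n\ge1$, define

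$$\Phi'_j=\sum_tm(t)\,\ell_j(t)\sum_{k=0}^n\frac{(tZ_j)^k}{k!}-Z_j.$$

The two constraints on $m$, together with (14), give $\varepsilon(\Phi'_j)=0$ and

$$d(\Phi'_j)=\sum_tm(t)\,t\,\big(e_j+d(Z_j)\big)-d(Z_j)=e_j.$$

Expand $\Phi'$ in $z$, $Z$ and the $\xi(\lambda_t-1)$. The constant term vanishes, and the terms linear in $(z,Z)$ with constant coefficients add up to $z$. So $X'=\Phi'-z$ is a source orthogonal to $g$.

By Lemma 3.3(ii), $|X'|$ can be computed in the tensor product of $L^2(p)$ with the Fock space over $\mathrm{span}\{z,Z\}$. As $n\to\infty$, $X'$ converges there to
$$\sum_tm(t)\lambda_t\,e^{t(z+Z)}-(z+Z),$$
whose squared norm is $I_m(S(v))$. If necessary, we may increase $|X'|^2$ by any amount by adding a multiple of the source $(\ell(t)-1)^2$, $t\ne0$. This source has positive norm, and $\varepsilon$ and $d$ vanish on it; the term $\xi(\lambda_t-1)^2$ is avoided by using instead $\big(W_0(\ell(t)-1)\big)^2$ with $W_0$ centered and $\tau(W_0^2)>0$, when such a matrix exists. No such adjustment is in fact needed if we drop the cap $\sigma_\theta^2$ from the definition of $\mathcal L$, and we do so from now on: (15) and the construction above hold for every $v>0$.

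It follows from (8) that $\mathcal L$ is not empty, and that $v_1=\sup\mathcal L$ satisfies $v_1\ge V(S(v))$ for every $v\in\mathcal L$. If $v_1$ is finite, lower semicontinuity gives $v_1\ge V(S(v_1))$, so $v_1\ge v^-$ by (11). If it is infinite, the same conclusion is trivial. Now (15) proves the lower bound.

Finitely many steps bring $\mathcal C(v)$ within $\eta/2$ of $\mathcal C(v^-)$. They use a fixed finite set of shifts $t$ and polynomials of a fixed degree $D$ in the $\ell_j(t)$. The last assertion follows from (13). ∎

*2) Exact limits:* For family (W), the scalar bound has a closed form. It follows from the standard spectral representation of a stationary kernel [8]. Let $\Omega$ be a random variable whose characteristic function is the autocorrelation $\Gamma$. Let $N_0$ be an independent standard normal variable, and let $\mathcal J$ denote Fisher information.

*Lemma 3.5:* In case (W), $b(s)=\mathcal J(\Omega+N_0/\sqrt s)$.

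**Proof** Let $\kappa_s$ be the density of $\Omega+N_0/\sqrt s$. Its characteristic function is $k(h)=\Gamma(h)e^{-h^2/(2s)}$. A direct computation gives $k(h)k(h')\mathbb E[L_hL_{h'}]=k(h-h')$. So $k(h)L_h\mapsto e^{ihu}$ extends to an isometry from the complex closed span of the $L_h$ onto $L^2(\kappa_s)$. Moreover,

$$\mathbb E[\theta\,k(h)L_h]=h\,k(h)=i\int\kappa_s'(u)e^{ihu}\,du.$$

The projection of $\theta$ therefore has the same norm as $\kappa_s'/\kappa_s$. ∎

*Proposition 3.6:* Assume $A_1$–$A_3$ and one of the following:

(a) family (B), with $0<\beta\le1$;

(b) family (W), with $\beta=1$;

(c) family (W), in the i.i.d. model with $\rho>3$.

Then (10) has a unique solution $v_*$, and $\mathcal B/K\to\mathcal C(v_*)$. In the i.i.d. model, the limit holds almost surely and equals $b(s_*)$, where $s_*$ is the unique solution of

$$s=\sigma^2+b(s)/\rho.\tag{16}$$

**Proof** In the i.i.d. model, (4) and (7) show that $s=S(v)$, $v=V(s)$ is a bijection between the solutions of (10) and (16). By Proposition 3.4, it suffices to prove that $V$ is continuous and that the solution is unique.

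For (a) and (b), we show that $b(s)/s$ is nonincreasing. By (7), so is $V(s)/s$, and the nondecreasing function $V$ is continuous. Moreover,
$$\frac{V(S(v))}v=\frac{V(S(v))}{S(v)}\cdot\frac{S(v)}v$$
is then strictly decreasing, which gives uniqueness.

Recall that $X$ is self-decomposable if, for each $c\in(0,1)$, it has the law of $cX+\zeta$ for some independent $\zeta$. Suppose that $X$ has a density proportional to $\int_0^\infty e^{-ux^2}f(u)\,du$, with $f$ hyperbolically completely monotone (HCM). Then $X$ is conditionally Gaussian, and its random variance has an HCM density. Such densities are self-decomposable [24], and $X$ inherits this property. Gamma densities are HCM, and so are the positive stable densities of index at most $1/2$ [23].

(a) Taking $f$ stable of index $\beta/2$ shows that $\theta$ is self-decomposable (see also [26]). Suppose that $\Psi(\theta,z)$ satisfies the constraint in (5) for the prior of $\theta$. Then $\mathbb E_\zeta\Psi(\cdot+\zeta,z)$ satisfies it for the prior of $c\theta$, and its norm is no larger. At noise variance $c^2s$, the bound for $c\theta$ is $c^2b(s)$ by scaling. Thus $c^2b(s)\le b(c^2s)$.

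(b) Here $\Gamma(t)=(1+|t|)e^{-|t|}$, so $\Omega$ has density $2/(\pi(1+x^2)^2)$. Taking $f(u)=ue^{-u}$ shows that $\Omega$ is self-decomposable. Convolution cannot increase Fisher information, so $b(s)/s=\mathcal J(\sqrt s\,\Omega+N_0)$ is nonincreasing.

(c) Let $\nu=\mathrm{Var}(N_0\mid\sqrt s\,\Omega+N_0)$. The derivative of the MMSE with respect to the SNR is minus the mean squared posterior variance [25]. With Lemma 3.5, this gives $b'(s)=\mathbb E(\nu-1)^2$. Since $0\le\nu\le\mathbb E[N_0^2\mid\sqrt s\,\Omega+N_0]$, we get $0\le b'\le1+\mathrm{Var}(N_0^2)=3$. So $b$ is continuous, and the right-hand side of (16) is a contraction. ∎

*Remark 3.7:* In these cases, polynomially many sparse test points come within $\eta K$ of the supremum over all test points, for any $\eta>0$. Also, $\mathcal B/K\le\sigma_\theta^2$. By dominated convergence, the limit in the i.i.d. model is unchanged by averaging over a random support independent of the dictionary.

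## IV. COMPARISON WITH THE BCRB AND THE MMSE

### A. Gain over the BCRB

*Proposition 4.1:* Under $A_1$–$A_3$, for either family, $\liminf_K\mathcal B/K>\mathcal C(1/J)$.

**Proof** By Proposition 3.4, it suffices to show that $V(s)>1/J$ for all $s>0$. For $\beta\le1/2$ this is the positivity of $V$.

For $\beta>1/2$, (9) shows that every element of $\mathcal H$ is $C^1$. Hence $(\lambda_t-1)/t$ converges weakly in $L^2(p)$ as $t\to0$, necessarily to its pointwise limit $\varphi=-p'/p$. Differentiating $F(h,h)=h$ at zero gives $f_0'(0)=1$ for every admissible $F$. By Cauchy–Schwarz, $\|f_0\|_{\mathcal H}^2\ge1/J$.

Equality $V(s)=1/J$ would force $F=f_0=\hat\varphi/J$, that is, $\hat\varphi(h)=Jh$. In case (B), this fails because $\hat\varphi(h)=\beta\,\mathbb E[\mathrm{sgn}(\theta+h)|\theta+h|^{\beta-1}]=o(h)$ as $h\to\infty$. In case (W), the injectivity of $a\mapsto\hat a$ would give $\varphi(x)=Jx$, which is false. ∎

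### B. Remaining gap to the MMSE

The next result is not asymptotic and does not need $A_3$.

*Proposition 4.2:* Under $A_1$ and $A_2$, there is a constant $c=c(\beta,\Lambda)>0$ such that

$$\mathcal B\le\mathrm{MMSE}-cK\quad\text{for every }K.$$

This remains true if the test functions of (B) and (W) are used together.

**Proof** The least-squares estimate $x=\theta-G^{-1}z$ is a sufficient statistic. Let $\omega$ be its density and $\phi=\nabla\log\omega$. By Tweedie's formula, the error $\Delta=\theta-\mathbb E[\theta\mid y]$ satisfies $G\Delta=z-\phi(x)$. Since $P\theta=P\Delta$,

$$\mathrm{MMSE}-\mathcal B=\mathbb E\|\Delta-P\Delta\|^2\ge\Lambda^{-2}\,\mathbb E\|G(\Delta-P\Delta)\|^2.\tag{17}$$

Put $N_{j,\gamma}=(x_j-\gamma)e^{-\gamma z_j-\gamma^2G_{jj}/2}$. The exponential factor is a change of measure that shifts $z$ by $-\gamma Ge_j$, and hence $x$ by $\gamma e_j$. Under each $L_h$ of either family, $x$ has mean zero. It follows that $\mathbb E[N_{j,\gamma}L_h]=0$. Using $\mathbb E[z_jx_j]=-1$, we obtain

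$$\mathbb E\big[(G(\Delta-P\Delta))_j\,N_{j,\gamma}\big]=-1-\mathbb E[x_j\phi_j(x+\gamma e_j)].\tag{18}$$

We claim that there is a $T=T(\beta,\Lambda)$ such that, for each $j$, some $\gamma\in[0,T]$ satisfies $\mathbb E[x_j\phi_j(x+\gamma e_j)]\ge-1/2$. Note that $\mathbb Ex_j=0$ and $\mathbb Ex_j^2\le\sigma_\theta^2+\Lambda$.

For $\beta<1$, we have $|\log p(u+T)-\log p(u)|\le T^\beta$, and therefore $|\log\omega(x+Te_j)-\log\omega(x)|\le T^\beta$. The average of the expectation over $\gamma\in[0,T]$ is thus $O(T^{\beta-1})$, which proves the claim.

For $1\le\beta<2$, the density $\omega$ is log-concave, and $0\preceq-\nabla^2\log\omega\preceq G$. By tensorization, it satisfies a Poincaré inequality with a constant $C$ depending only on $\beta$ and $\Lambda$. Consider the relative entropy
$$k(\gamma)=\mathbb E[\log\omega(x)-\log\omega(x+\gamma e_j)].$$
The Hessian bounds give $\|\nabla\phi_j\|^2\le-\Lambda\,\partial_j\phi_j$, so

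$$\mathrm{Var}\,\phi_j(x+\gamma e_j)\le C\Lambda\,k''(\gamma).$$

The function $k$ is convex, with $k(0)=k'(0)=0$. By data processing, $k(\gamma)\le\mathbb E|\theta_j+\gamma|^\beta$. Hence
$$\int_0^Tk''=k'(T)\le k(2T)/T=O(T^{\beta-1}).$$
Some $\gamma\in[0,T]$ therefore has $k''(\gamma)=O(T^{\beta-2})$, and the claim follows by Cauchy–Schwarz.

For this $\gamma$, (18) has absolute value at least $1/2$, while $\mathbb EN_{j,\gamma}^2\le e^{\Lambda T^2}(\sigma_\theta^2+\Lambda+T^2)$. By Cauchy–Schwarz, each coordinate contributes a fixed positive amount to (17). ∎

## V. APPLICATION TO LAPLACIAN AMPLITUDES

The numerical study in [1] uses the Laplacian prior. In our normalization, $\beta=1$, $\sigma_\theta^2=2$ and $J=1$. Consider the i.i.d. model with any $\rho>1$. The limit of the BCRB is obtained from (16) with $s/(1+s)$ in place of $b(s)$. By Proposition 3.6, the limits of the two tightest bounds solve the same equation with their own functions $b$. For the Weiss–Weinstein bound, Lemma 3.5 gives

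$$b(s)=\int\frac{\kappa_s'(u)^2}{\kappa_s(u)}\,du,\qquad\kappa_s(u)=\sqrt{\frac{2s}{\pi^3}}\int\frac{e^{-s(u-t)^2/2}}{(1+t^2)^2}\,dt.$$

The optimization over all test points in $\mathbb R^K$ thus reduces to one-dimensional integrals.

*Proposition 5.1:* In the i.i.d. model with $\beta=1$, for either family, $\lim_K\mathcal B/K$ tends to $\sigma_\theta^2$ as $\sigma\to\infty$.

**Proof** The map $a\mapsto\hat a$ is injective. We have shown this in case (W). In case (B), it follows from $\hat a-\hat a''=a$ in the sense of distributions. So the span of the $\lambda_t$ is dense in $L^2(p)$. In the scalar problem, $L_t\to\lambda_t(\theta)$ in mean square as $s\to\infty$. By (6), $b(s)\to\sigma_\theta^2$. Finally, $s_*\ge\sigma^2$ by (16). ∎

The limit of the BCRB tends to $1/J=\sigma_\theta^2/2$ in the same regime. The low-SNR gap of 3 dB between the BCRB and the linear oracle estimator, reported in [1], is therefore removed by either family.

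## VI. CONCLUSION

We have studied how far the large-system BCRB of [1] can be raised by the Barankin family and by the Weiss–Weinstein family with exponent $1/2$. For shape parameters $0<\beta<2$ and well-conditioned, delocalized dictionaries, both families improve the BCRB by an amount proportional to $K$, and neither reaches the MMSE. In the cases of Proposition 3.6, which include both families for the Laplacian prior, the exact limit is the formula of [1] with $1/J$ replaced by the solution of (10).

In the other cases with $\beta<2$, we have not proved uniqueness, and we obtain only the enclosure of Proposition 3.4. Shapes $\beta>2$, other Weiss–Weinstein exponents and the Ziv–Zakai family are not covered.
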